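# Two Cancellations Suffice: Propagation and Complete Orientation Are Undecidable under Orientation Unfaithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

When faithfulness fails, one would like to know which further independences and edge orientations follow from the cancellations that have been found. In this work, we show that no algorithm can decide this, even for two cancellations. A cancellation is a conditional independence between sets of variables that are not d-separated. We do not bound the sizes of these sets or of the state spaces, and we do not assume strict positivity. From a finite connected simplicial complex we build a triangle-free DAG of maximum degree three and two cancellations. They force a root to be independent of one of its descendants exactly when the complex is simply connected. For finite-valued variables, they do so exactly when its fundamental group has no nontrivial finite quotient. Both statements hold with or without adjacency faithfulness. Consequently, under adjacency faithfulness it is undecidable whether two independences and one dependence determine the direction of the only unoriented edge of a causal graph. For finite-valued variables, neither problem has a sound and complete system of mechanically checkable rules.

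## 1 INTRODUCTION

The independences implied by the Markov condition for a directed acyclic graph (DAG) are its d-separations, and each can be checked in linear time [Geiger et al., 1990]. The conservative PC algorithm (CPC) tolerates further independences, provided that they do not separate adjacent variables [Ramsey et al., 2006]. Lee and Kocaoglu [2024] observed that CPC misses orientations that its constraints imply. Their algorithm RCPC recovers some of these by marking independences that the graph does not explain and propagating the marks along cancelled paths. They also proposed UF-separation, a version of d-separation that accounts for such paths. This raises two questions. Is there a criterion that finds *all* independences forced by a DAG and a few cancellations? Is there a set of rules that finds *all* orientations forced by a few constraints?

Conditional independence implication is undecidable when the number of premises is unbounded [Li, 2023, Kühne and Yashfe, 2022]. The closest result to ours is that of Li [2024], who proved undecidability for discrete variables when the premises are the Markov conditions of two DAGs. The second DAG there contributes an unbounded number of statements. These results therefore leave room for a complete calculus for one DAG and a few exceptions. Drton et al. [2024] study the case of one exception in Gaussian models.

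We answer both questions negatively with two exceptions, for finite-valued and for general variables. We allow cancellations between sets, as Lee and Kocaoglu do, and we allow zero probabilities. Neither ingredient is difficult alone. A DAG is handled by d-separation. Two premises and a conclusion sort the variables into at most $4^3$ types, so without the DAG there are only finitely many essentially different problems.

Our proof builds on several earlier ideas. Li [2024] imposed functional dependences on minimal sufficient statistics, and passed through systems of such dependences with two mutual independence conditions. Encodings of word problems by dependence relations appear in Herrmann [1995], Li [2023] and Kühne and Yashfe [2022]. Our edge and triangle variables resemble the Dowling geometries and groupoids of the last paper. In network coding, Kamath et al. [2014] reduced many demands to two. The main new step here is a device, based on the one-time pad [Shannon, 1949], through which two cancellations impose any number of functional dependences.

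### 1.1 TWO CANCELLATIONS CAN DO THE WORK OF MANY

```
 J ──► Z ──► Z′ ──► O
       ▲            ▲
       └──── R ─────┘
             │
             ▼
             Q ◄── B
```

*Figure 1: A filter. The variables J and B may have common causes.*

Consider Figure 1 with the cancellation $Z\perp Z'\mid Q$. Whatever $Z'$ learns from $Z$ must then be known to $Q$, and hence to $(R,B)$. As we prove in Appendix B, this forces $O\perp J\mid B$. The filter passes only information about $J$ that $B$ also has. Conversely, if $J$ is a bit string determined by $B$, then all of $J$ can pass: take a uniform key $R$ and put $Z=Z'=Q=J+R$ and $O=J$.

Many filters appear to need many cancellations. However, a single statement can require all the triples $(Z,Z',Q)$ to be jointly independent of all the variables $J,B,O$. The graph then makes the triples mutually independent, so a second statement imposes all the filter conditions at once. Since each $Q$ is a sink, the output of one filter can serve as the variable $B$ of another, even circularly, without creating a directed cycle.

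## 2 THE CONSTRUCTION

We write $A\le B$ if $A$ is almost surely a measurable function of $B$. The remaining definitions are in Appendix A. Let $\Delta$ be a finite connected simplicial complex of dimension one or two, with a base vertex $v_0$.

**S1: A functional system.** The *sources* are a symbol $S_u$ for each vertex $u$ of $\Delta$ and one more symbol $M$. Write $S_{-u}$ for all sources other than $S_u$, including $M$. The other symbols are:

- $Y$, $Y'$ and $A_*$;
- $K_u$ for each vertex $u$;
- $A_{uv}=A_{vu}$, $L_{uv}$ and $L_{vu}$ for each edge $uv$.

We require that the sources be mutually independent and that $Y\perp Y'$. Each non-source has a rule saying that it is a function of the sources. We add the following rules, for all vertices, all ordered edges and all ordered triangles.

- (a) $A_{uv}\le(S_u,S_v)$ and $S_v\le(A_{uv},S_u)$.
- (b) $A_{uw}\le(A_{uv},A_{vw})$ if $uvw$ is a triangle (a 2-simplex).
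- (c) $K_u\le Y$, $\;K_u\le S_{-u}$ and $S_u\le(K_u,Y')$.
- (d) $L_{uv}\le Y'$, $\;L_{uv}\le S_{-u}$ and $A_{uv}\le(L_{uv},Y)$.
- (e) $A_*\le(A_{uv})_{uv}$ and $M\le(Y,(S_u)_u)$.

Every symbol is the left side of at least one rule, and no symbol occurs on both sides of a rule.

**S2: A DAG $G^\circ$ with two cancellations.** Create a vertex $X_a$ for each symbol $a$. If $a$ is a source, $X_a$ is a root. Otherwise its parents are the vertices $X_s$ for all sources $s$.

For each rule $r$, create five vertices $R_r,Z_r,Z'_r,O_r,Q_r$. List the rules with left side $a$ as $r_1,\dots,r_m$, and set
$$J_{r_1}=X_a,\qquad J_{r_{k+1}}=O_{r_k},\qquad D_a=O_{r_m}.$$
If $r$ is the rule $a\le B$, write $D_B=\{D_b:b\in B\}$. Let $R_r$ be a root, and put
$$\mathrm{pa}(Z_r)=\{J_r,R_r\},\qquad \mathrm{pa}(Z'_r)=\{Z_r\},$$
$$\mathrm{pa}(O_r)=\{Z'_r,R_r\},\qquad \mathrm{pa}(Q_r)=\{R_r\}\cup D_B.$$
Thus a chain of filters leads from $X_a$ to $D_a$. The graph is acyclic because every $Q_r$ is a sink.

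Let $\mathbf X,\mathbf Z,\mathbf Z',\mathbf Q$ collect the vertices with the corresponding letter, and let $\mathbf W$ consist of all $X_a$ and all $O_r$. The two statements are
$$\sigma_1:\ (\mathbf Z,\mathbf Z',\mathbf Q)\perp\mathbf W,\qquad\qquad \sigma_2:\ (\mathbf Z,X_Y)\perp(\mathbf Z',X_{Y'})\mid\mathbf Q.$$

**S3: A sparse DAG $G$.** Replace each vertex $x$ of $G^\circ$ by a directed path. In order, the path consists of one *in-port* for each parent, a *core*, one *out-port* for each child, and an *end*. Replace each edge $x\to z$ by an edge from its out-port at $x$ to its in-port at $z$.

Let $[x]$ consist of the core, out-ports and end of $x$, and replace every $x$ in $\sigma_1,\sigma_2$ by $[x]$. Let $U$ be the core of $X_{S_{v_0}}$, and let $T$ be the end of $D_{A_*}$.

**Theorem 2.1.** (Two cancellations detect the fundamental group) Steps S1–S3 produce, in polynomial time, a triangle-free DAG $G$ of maximum degree three, two cancellations $\sigma_1,\sigma_2$, a root $U$ and a descendant $T$ of $U$, with the following properties.

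1. Over all distributions, $\sigma_1,\sigma_2$ force $U\perp T$ if and only if $\pi_1(\Delta)$ is trivial.
2. Over finite distributions, $\sigma_1,\sigma_2$ force $U\perp T$ if and only if $\pi_1(\Delta)$ has no nontrivial finite quotient.

Both statements remain true if only adjacency faithful distributions are considered.

Since $U$ is a root, $U\perp T$ says that $U$ has no total effect on the distribution of $T$.

**Theorem 2.2.** (Propagation is undecidable) No algorithm decides whether a DAG and two cancellations force a given marginal independence between two variables. This holds over all distributions and over finite distributions, with or without adjacency faithfulness, even for triangle-free DAGs of maximum degree three. Over finite distributions, the instances in which the independence is forced are not recursively enumerable.

**Theorem 2.3.** (Complete orientation from three constraints is undecidable) Suppose we are given a causal graph with all edges oriented except one, two conditional independences between sets, and one marginal dependence between two variables. No algorithm decides whether these constraints, together with the Markov and adjacency faithfulness assumptions, force a specified direction of the remaining edge. This holds over all distributions and over finite distributions. It holds even if the specified direction is known to be admissible and the graph is triangle-free of maximum degree three. Over finite distributions, the instances in which the direction is forced are not recursively enumerable.

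A rule system with mechanically checkable finite derivations has a recursively enumerable set of conclusions. Over finite distributions, every such system that is sound is therefore incomplete for these problems.

**Corollary 2.4.**

1. There is an explicit DAG with two cancellations that force an independence for all finite-valued variables, but not for all real-valued variables.
2. In the finite case of Theorem 2.2, no computable function of the number of vertices bounds the number of states needed in a counterexample.
3. Implication from two DAGs is undecidable, over all and over finite distributions, even when the second DAG comes from one fixed seven-vertex DAG by replacing vertices with complete DAGs and edges with complete bipartite graphs.

## 3 CONCLUSION

Two cancellations take the independence theory of a DAG from linear time to undecidable, and adjacency faithfulness does not prevent this. Sound propagation and orientation rules can always be extended, but no terminating procedure is complete for the problems above.

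The results have three limits. First, our two statements involve large sets, and we do not treat a bounded number of statements between single variables, or a single cancellation. Second, the construction uses zero probabilities and unrestricted state spaces, so it says nothing about strictly positive or regular Gaussian models. Third, Theorem 2.3 concerns inference from a given list of constraints. With unrestricted access to an independence oracle, one can test every candidate DAG.

# Supplementary Material

## A CANCELLATIONS AND FUNCTIONAL DEPENDENCE

All variables take values in standard Borel spaces. A distribution is *finite* if each variable takes finitely many values.

A distribution is *Markov* to a DAG if each variable is independent of its non-descendants given its parents. It suffices to check this for the predecessors in one topological order. A Markov distribution satisfies every separation statement in the moral graph of an ancestral subgraph [Lauritzen et al., 1990]. A distribution is *adjacency faithful* if adjacent variables are dependent given every set of other variables.

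**Definition A.1.** (Cancellation and forcing) A *cancellation* in $G$ is a statement $\mathbf A\perp\mathbf B\mid\mathbf C$ about disjoint vertex sets such that $\mathbf C$ does not d-separate $\mathbf A$ from $\mathbf B$. Cancellations *force* a statement over a class of distributions if it holds in every member of the class that is Markov to $G$ and satisfies them.

**Definition A.2.** (Admissible direction) In Theorem 2.3, a direction of the unoriented edge is *admissible* if it gives a DAG for which some Markov and adjacency faithful distribution in the class satisfies the three constraints. A direction is *forced* if the opposite direction is not admissible.

**Definition A.3.** (Solution) A *solution* of S1 assigns a random variable $E_a$ to each symbol $a$, so that the sources are mutually independent, $E_Y\perp E_{Y'}$, and $E_a\le E_B$ for every rule $a\le B$.

We use the semigraphoid laws (symmetry, decomposition, weak union and contraction) and three standard facts.

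- **(P1)** If $A\perp B\mid C$, $\;W\le A$ and $W\le B$, then $W\le C$. Indeed, $W\perp W\mid C$.
- **(P2)** The conditional law $E=P(D\in\cdot\mid X)$, viewed as a random probability measure, satisfies $E\le X$ and $D\perp X\mid E$.
- **(P3)** If moreover $D\perp Q\mid X$ and $D\perp X\mid Q$, then $E\le Q$. Indeed, $E=P(D\in\cdot\mid X,Q)=P(D\in\cdot\mid Q)$ almost surely.

Fact (P3) is the double Markov property [Csiszár and Körner, 2011].

We also use the edge-path description of $\pi_1(\Delta)$ [Spanier, 1966]. Its elements are the closed walks at $v_0$, modulo deleting backtracks and replacing two sides of a triangle by the third.

## B PROOF OF THEOREM 2.1

We prove one lemma for each step of the construction.

**Lemma B.1.** Every solution of S1 satisfies $S_{v_0}\perp A_*$ if and only if $\pi_1(\Delta)$ is trivial. Every finite solution does so if and only if $\pi_1(\Delta)$ has no nontrivial finite quotient.

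*Proof.* Fix a solution, and denote its variables by their symbols. Steps 1–4 prove the two "if" statements.

*Step 1: $A_{uv}\perp S_u$ for every ordered edge.* We have $Y\perp Y'$, $K_u\le Y$ and $L_{uv}\le Y'$. Applying weak union twice gives $Y\perp Y'\mid(K_u,L_{uv})$. The last rules in (c) and (d) then give
$$A_{uv}\perp S_u\mid(K_u,L_{uv}).$$
Also $(K_u,L_{uv})\le S_{-u}$, which is independent of $S_u$. Contraction proves the claim.

*Step 2: for any tree of edges in $\Delta$ and any vertex $u$ of that tree, the edge variables of the tree are jointly independent of $S_u$.* Grow the tree from $u$ one edge at a time. Let $vw$ be the next edge, with $w$ new.

By Step 1, $A_{vw}\perp S_v$. The pair $(A_{vw},S_v)$ is a function of $(S_v,S_w)$, so it is independent of the sources at the other earlier vertices. Hence $A_{vw}$ is independent of all the earlier sources jointly. These determine $S_u$ and the earlier edge variables. By induction, $S_u$ and the edge variables of the tree are mutually independent.

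*Step 3: an action of $\pi_1(\Delta)$.* Let $\omega$ be the tuple of all variables in the solution. Adjoin a variable $S^*$ that has the law of $S_{v_0}$ and is independent of $\omega$. Let $\mathcal F_u$ be the set of measurable functions of $(\omega,S^*)$ that have the law of $S_u$ and are independent of $\omega$, up to almost sure equality. Thus $S^*\in\mathcal F_{v_0}$.

By (a), there are measurable maps with $S_v=\varphi_{uv}(A_{uv},S_u)$ almost surely. For $\xi\in\mathcal F_u$, define
$$\tau_{uv}\xi=\varphi_{uv}(A_{uv},\xi).$$
By Step 1, $(A_{uv},\xi)$ has the same law as $(A_{uv},S_u)$. Therefore
$$(A_{uv},\,\xi,\,\tau_{uv}\xi)\ \overset{d}{=}\ (A_{uv},\,S_u,\,S_v).\tag{1}$$

Since $\xi\perp\omega$, the conditional law of $\tau_{uv}\xi$ given $\omega$ depends only on $A_{uv}$. By (1) and $A_{uv}\perp S_v$, it is the law of $S_v$. Thus $\tau_{uv}$ maps $\mathcal F_u$ to $\mathcal F_v$. Equation (1) also transfers the identity $S_u=\varphi_{vu}(A_{uv},S_v)$, so $\tau_{vu}\tau_{uv}$ is the identity.

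Let $uvw$ be a triangle. By Step 2 and (b), the triple $(A_{uv},A_{vw},A_{uw})$ is independent of $S_u$. Its joint law with $S_u$ is therefore the same as its joint law with any $\xi\in\mathcal F_u$. The identity
$$\varphi_{vw}\big(A_{vw},\varphi_{uv}(A_{uv},S_u)\big)=\varphi_{uw}(A_{uw},S_u)$$
holds because both sides equal $S_w$. It transfers to $\xi$, giving $\tau_{vw}\tau_{uv}=\tau_{uw}$. Composing the maps $\tau$ along closed walks thus defines an action of $\pi_1(\Delta)$ on $\mathcal F_{v_0}$.

*Step 4: a trivial action gives independence.* The action is trivial if $\pi_1(\Delta)$ is trivial. If the solution is finite, then $\mathcal F_{v_0}$ is finite, so the action is also trivial when $\pi_1(\Delta)$ has no nontrivial finite quotient.

In either case, transporting $S^*$ along any walk from $v_0$ to $u$ gives the same element $\xi_u\in\mathcal F_u$. In particular, $\tau_{uv}\xi_u=\xi_v$ for every edge. Write $A_{uv}=\chi_{uv}(S_u,S_v)$, using (a). Equation (1) gives $A_{uv}=\chi_{uv}(\xi_u,\xi_v)$.

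Let $\mathbf A_0$ be the tuple of edge variables of a spanning tree. Transport along that tree shows that $\xi_u\le(\mathbf A_0,S^*)$ for all $u$. Hence $A_*\le(\mathbf A_0,S^*)$ by (e). Since $S^*\perp\omega$, we have $\omega\perp(\mathbf A_0,S^*)\mid\mathbf A_0$, and (P1) gives $A_*\le\mathbf A_0$. Step 2 now yields $A_*\perp S_{v_0}$.

*Step 5: the converses.* Let $H$ be a nontrivial quotient of $\pi_1(\Delta)$, possibly the group itself. It is countable. We construct a solution with $A_*\not\perp S_{v_0}$ that is finite when $H$ is finite.

Fix a spanning tree. Let $g_{uv}\in H$ be the image of the loop that follows the tree to $u$, crosses $uv$, and returns through the tree. Then $g_{uv}g_{vu}=1$ on all edges, $g_{uv}g_{vw}=g_{uw}$ on triangles, and $g_{uv}=1$ on tree edges. These elements generate $H$, so at least one is not $1$.

Give $\{0,1\}^H$ addition modulo 2 and the uniform product measure. The group $H$ acts on it by $(gx)(h)=x(g^{-1}h)$. Take all $S_u$ and $M_u$ independent and uniform in $\{0,1\}^H$, and put
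$$A_{uv}=S_u+g_{uv}S_v,\qquad K_u=Y_u=M_u+\sum_{v\text{ adjacent to }u}g_{uv}S_v,$$
$$Y'_u=Y_u+S_u,\qquad L_{uv}=Y'_u+g_{uv}Y'_v.$$
Reversing an edge multiplies the formula for $A_{uv}$ by $g_{vu}$. The two versions determine each other, so either may be used. Let $M,Y,Y',A_*$ be the tuples of all $M_u,Y_u,Y'_u,A_{uv}$, respectively.

The tuple $Y$ is uniform and independent of $(S_u)_u$. Hence $Y'$ is uniform given $Y$, and $Y\perp Y'$. Every variable is a function of the sources, and rules (a), (c) and (e) are immediate. Rule (b) follows from $A_{uw}=A_{uv}+g_{uv}A_{vw}$.

For (d), we have $L_{uv}\le Y'$ by definition. The terms of $L_{uv}$ that involve $S_u$ are $S_u+g_{uv}g_{vu}S_u=0$, so $L_{uv}\le S_{-u}$. Finally, $A_{uv}=L_{uv}+Y_u+g_{uv}Y_v$. Thus we have a solution.

The tree edges determine $S_u+S_{v_0}$ for every $u$. Choose an edge with $g=g_{uv}\ne1$. Then $A_*$ determines
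$$A_{uv}+(S_u+S_{v_0})+g(S_v+S_{v_0})=S_{v_0}+gS_{v_0}.$$
The coordinate of this variable at $1\in H$ is $S_{v_0}(1)+S_{v_0}(g^{-1})$. This is a fair bit that is a function of $A_*$ and also of $S_{v_0}$. Hence they are dependent. □

**Lemma B.2.** In $G^\circ$, the statements $\sigma_1,\sigma_2$ force $X_{S_{v_0}}\perp D_{A_*}$ over all distributions if and only if every solution of S1 satisfies $S_{v_0}\perp A_*$. The same holds for finite distributions and finite solutions.

*Proof.* Write $s=S_{v_0}$ and $t=A_*$.

First, let $(E_a)$ be a solution with $E_s\not\perp E_t$. Encode its variables as binary sequences, of finite length if the solution is finite. Take uniform keys $R_r$, independent of each other and of the solution. For each rule $r$ with left side $a$, put
$$X_a=O_r=E_a,\qquad Z_r=Z'_r=Q_r=E_a+R_r.$$

The roots are mutually independent, and every other vertex is a function of its parents. For $Q_r$ this is the rule $r$ itself. Hence the distribution is Markov to $G^\circ$.

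Given the solution, the variables $Q_r$ are independent and uniform, so $\sigma_1$ holds. Given $\mathbf Q$, both $\mathbf Z$ and $\mathbf Z'$ are constant, and $(X_Y,X_{Y'})$ keeps its product law. So $\sigma_2$ holds. Since $X_s=E_s$ and $D_t=E_t$, the independence is not forced.

Conversely, take a distribution that is Markov to $G^\circ$ and satisfies $\sigma_1,\sigma_2$. Define
$$E_a=P(D_a\in\cdot\mid\mathbf X).$$
These variables are finite-valued if the distribution is finite. We show that they form a solution, and that $E_s\perp E_t$ implies $X_s\perp D_t$.

*Step 1: $\sigma_2$ splits.* Each vertex, together with its parents, lies in $\mathbf W\cup\{R_r,Z_r,Z'_r,Q_r\}$ for a single $r$. So $\mathbf W$ separates these four-element sets from each other in the moral graph. The triples $(Z_r,Z'_r,Q_r)$ are therefore mutually independent given $\mathbf W$.

By $\sigma_1$, they are mutually independent unconditionally, and jointly independent of $\mathbf W$. Decomposing $\sigma_2$ and dropping the independent conditioning variables gives
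$$Z_r\perp Z'_r\mid Q_r\quad\text{for every }r,\qquad\qquad X_Y\perp X_{Y'}.\tag{2}$$

*Step 2: each filter works.* Let $r$ be the rule $a\le B$. We claim that
$$D_a\perp\mathbf X\mid D_B.\tag{3}$$
Because $a\notin B$, none of $Q_r,R_r,\mathbf X,D_B$ descends from $Z'_r$. Hence
$$Z'_r\perp(Q_r,R_r,\mathbf X,D_B)\mid Z_r.\tag{4}$$

Put $\Lambda=P(Z'_r\in\cdot\mid Z_r)$, so that $\Lambda\le Z_r$. By (2), (4) and (P3), also $\Lambda\le Q_r$. The Markov condition at $Q_r$ gives $Q_r\perp Z_r\mid(R_r,D_B)$. Therefore $\Lambda\le(R_r,D_B)$ by (P1).

By (4), $\Lambda$ is the conditional law of $Z'_r$ given $(Z_r,R_r,\mathbf X,D_B)$. As it is a function of $(R_r,D_B)$, we get
$$Z'_r\perp\mathbf X\mid(R_r,D_B).$$
The root $R_r$ is independent of its non-descendants $(\mathbf X,D_B)$. Contraction yields
$$(Z'_r,R_r)\perp\mathbf X\mid D_B.\tag{5}$$

Delete the sinks $\mathbf Q$. In the moral graph of the remaining ancestral subgraph, $\{Z'_r,R_r\}$ separates $O_r$ and the later filters of the chain of $a$ from all other vertices. Hence $D_a\perp(\mathbf X,D_B)\mid(Z'_r,R_r)$. Weak union, followed by contraction with (5), proves (3).

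*Step 3: $(E_a)$ is a solution.* In the same moral graph, the chain of filters of $a$ is attached to the rest only at $X_a$. Thus $E_a\le X_a$, and the variables $D_a$ are mutually independent given $\mathbf X$.

The first fact gives the mutual independence of the sources. Together with (2), it also gives $E_Y\perp E_{Y'}$.

Consider a rule $a\le B$. The second fact gives $D_a\perp D_B\mid\mathbf X$. By (3) and (P3), $E_a\le D_B$. The conditional law of $D_B$ given $\mathbf X$ is the product of the measures $E_b$ for $b\in B$, so $D_B\perp\mathbf X\mid E_B$. Since $E_a\le D_B$ and $E_a\le\mathbf X$, fact (P1) gives $E_a\le E_B$.

*Step 4: the conclusion transfers.* Suppose $E_s\perp E_t$. The variable $E_t$ is a function of $E_s$ and the other sources of the solution. Those other sources are jointly independent of $X_s$, and $E_s\le X_s$. Thus $X_s\perp E_t\mid E_s$, and contraction gives $X_s\perp E_t$. By (P2), $X_s\perp D_t\mid E_t$. A second contraction gives $X_s\perp D_t$. □

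**Adding edge bits.** Given a distribution Markov to a DAG, take an independent fair bit for each edge and append it to both endpoints. The bits alone are Markov to the DAG, since the tail of an edge can draw its bit and the head can copy it. For disjoint sets, the bits satisfy $\mathbf A\perp\mathbf B\mid\mathbf C$ exactly when no edge joins $\mathbf A$ to $\mathbf B$.

A statement holds in a product of two independent models exactly when it holds in both. The new distribution is therefore Markov and adjacency faithful. It keeps every dependence, and it keeps every independence whose two sides are not joined by an edge. It is finite if the original distribution is finite.

**Lemma B.3.** Over either class of distributions, the following are equivalent.

1. In $G^\circ$, the statements $\sigma_1,\sigma_2$ force $X_{S_{v_0}}\perp D_{A_*}$.
2. In $G$, they force $U\perp T$.
3. In $G$, they force $U\perp T$ among adjacency faithful distributions.

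*Proof.* Take a distribution Markov to $G$, and list the paths of S3 in a topological order of $G^\circ$. Every edge entering the path of $x$ starts in $[z]$ for a parent $z$ of $x$. Hence $[x]$ is independent of the earlier tuples given the tuples of its parents. So the tuples $[x]$ are Markov to $G^\circ$, and 1 implies 2. Clearly 2 implies 3.

Suppose 1 fails, and take a counterexample. Give every vertex of $[x]$ the value of $x$. Give each in-port the tuple of parent values that have reached the path so far. The parent of a non-root core then holds exactly $\mathrm{pa}(x)$, and every vertex other than a core is a function of its parents. This distribution is Markov to $G$, satisfies $\sigma_1,\sigma_2$, and has $U\not\perp T$.

No edge joins $[x]$ to $[z]$ for $x\ne z$, because every edge between paths ends at an in-port. Adding edge bits therefore gives a counterexample to 3. □

*Proof of Theorem 2.1.* The equivalences follow from Lemmas B.1–B.3. The number and lengths of the rules are polynomial in the size of $\Delta$, and so is the running time.

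Each vertex of $G$ meets at most two edges of its own path and at most one other edge. So the maximum degree is three. A triangle would need two edges between paths that share a vertex, which is impossible.

The edges $J_r\to Z_r$ and $Z_r\to Z'_r$ become directed paths whose interior vertices are in-ports. These paths d-connect the two sides of $\sigma_1$ and of $\sigma_2$, so both statements are cancellations. The second path is an unshielded non-collider, so $\sigma_2$ also violates orientation faithfulness.

Finally, $X_{S_{v_0}}$ is a root and a parent of $X_{A_*}$, which is an ancestor of $D_{A_*}$. Hence $U$ is a root and $T$ is its descendant. □

## C PROOFS OF THE REMAINING RESULTS

We use two results from group theory.

- No algorithm decides whether a finite presentation defines the trivial group [Adian, 1955, Rabin, 1958].
- The set of finite presentations of groups with a nontrivial finite quotient is recursively enumerable but not recursive [Bridson and Wilton, 2015, Theorem A]. Its complement is therefore not recursively enumerable.

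*Proof of Theorem 2.2.* Given a finite presentation, triangulate its presentation complex, attaching a pendant edge if it is a point. This effectively produces a complex $\Delta$ as in Section 2 whose fundamental group is the presented group. Apply Theorem 2.1 and the two results above. □

*Proof of Theorem 2.3.* Add to $G$ two vertices $U',F$, the edges $U\to U'$ and $T\to F$, and the unoriented edge $U'-F$. Since $U$ and $T$ have degree one in $G$, the maximum degree remains three. No triangle is created, and both orientations are acyclic. The constraints are
$$\sigma_1,\qquad\sigma_2,\qquad U'\not\perp T.$$

The direction $F\to U'$ is always admissible. To see this, let $T=F=U'$ be one fair bit, make all other variables constant, and add edge bits.

We claim that $U'\to F$ is admissible exactly when $\sigma_1,\sigma_2$ do not force $U\perp T$ in $G$. Suppose it is admissible. The marginal on the old vertices is Markov to $G$ and satisfies $\sigma_1,\sigma_2$. The Markov condition at $U'$ gives $U'\perp T\mid U$. If $U\perp T$, contraction would give $U'\perp T$, contrary to the third constraint. So $U\perp T$ is not forced.

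Conversely, take a distribution on $G$ witnessing that $U\perp T$ is not forced. Put $U'=U$, make $F$ constant, and add edge bits. This shows that $U'\to F$ is admissible.

Thus $F\to U'$ is forced exactly when $U\perp T$ is forced in $G$. The reduction in the proof of Theorem 2.2 completes the argument. □

*Proof of Corollary 2.4.* For part 1, apply Theorem 2.1 to the group
$$\langle a,b,c,d\mid a^{-1}ba=b^2,\ b^{-1}cb=c^2,\ c^{-1}dc=d^2,\ d^{-1}ad=a^2\rangle.$$
It is infinite and has no nontrivial finite quotient [Higman, 1951]. The counterexample can be made real-valued because every standard Borel space embeds measurably in $\mathbb R$.

For part 2, the existence of a counterexample with given state counts is a first-order statement about its real probability table, and is decidable [Tarski, 1951]. A computable bound on the state counts would therefore contradict Theorem 2.2.

For part 3, partition the vertices of $G$ into seven blocks. Six are the images under $x\mapsto[x]$ of
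$$\mathbf Q,\quad\mathbf Z,\quad\mathbf Z',\quad X_Y,\quad X_{Y'},\quad \mathbf W_0=\mathbf W\setminus\{X_Y,X_{Y'}\}.$$
The seventh contains all remaining vertices. Take the DAG with edges $\mathbf Z\leftarrow\mathbf Q\to\mathbf Z'$ and $X_Y\to\mathbf W_0\leftarrow X_{Y'}$, and with an edge from each of these six blocks to the seventh.

After the replacement described in the corollary, its Markov condition is the conjunction of $\sigma_1$, $\;\mathbf Z\perp\mathbf Z'\mid\mathbf Q$ and $X_Y\perp X_{Y'}$. Under $\sigma_1$, the last two statements together are equivalent to $\sigma_2$. So this second DAG imposes exactly our two cancellations, and the reduction in the proof of Theorem 2.2 applies. □
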